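# VRT-OG: VANISHING RANKED TREMBLES FOR LEARNING PROPER EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that uncoupled first-order self-play can learn a proper equilibrium, in the sense of Myerson, of every finite two-player zero-sum game with perfect recall. Earlier learning dynamics reach Nash or trembling-hand perfect equilibria, while proper equilibria have been computed centrally from a known game. Our algorithm, VRT-OG (Optimistic Gradient with Vanishing Ranked Trembles), mixes each iterate with a small tremble that favors cheap mistakes over costly ones. Each player's trembles then act on the opponent as a regularizer whose minimizers are exactly the opponent's proper strategies. We prove that: (i) VRT-OG has no regret, and in self-play its last iterate converges to a proper equilibrium, with distance $\tilde O(1/t)$ to the set of such equilibria; (ii) a variant that observes only its own trajectory and realized payoff converges almost surely at rate $\tilde O(t^{-1/3})$; and (iii) the exponent $1/3$ is optimal, even for centralized learners. Both algorithms work on the game tree and store a constant number of vectors. The rates are asymptotic for each fixed game, which is unavoidable under bandit feedback.

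## 1 INTRODUCTION

Consider a zero-sum game in sequence form,

$$\min_{x\in X}\max_{y\in Y}\; x^\top Ay .$$

This covers matrix games and imperfect-information games such as poker. A Nash strategy secures the value of the game, but it need not profit from an opponent's mistakes, even when doing so is free of risk. *Proper equilibrium* (Myerson, 1978) addresses this defect. It asks for optimality against an opponent who errs rarely, and who makes costly errors far more rarely than cheap ones. A proper equilibrium of the normal form also induces a quasi-perfect, hence sequential, equilibrium of the game tree (van Damme, 1984).

Large zero-sum games are solved by self-play, so it is natural to ask:

*Can two players, each running a first-order method on its own payoffs, converge to a proper equilibrium?*

As in Daskalakis et al. (2011), each player may keep only a constant number of vectors of its own dimension. This excludes reconstructing $A$ and solving the game offline. We know of no earlier dynamics with this guarantee, even for matrix games.

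A small game shows the difficulty. For $0<\theta<1$, let

$$A_\theta=-\frac12\begin{pmatrix}0&2&1\\0&1&1+\theta\end{pmatrix},\qquad x=(p,1-p). \tag{1}$$

The first column is strictly dominant, and every $p$ is a Nash strategy. The two mistakes cost the column player $(1+p)/2$ and $(1+\theta(1-p))/2$. The proper strategy makes the cheaper mistake as costly as possible, so it is $p=\theta/(1+\theta)$. Vanishing entropic or Euclidean regularization selects $p=1/2$, and vanishing uniform trembles select $p=1$.

**Our answer.** The answer is yes, for every finite zero-sum game with perfect recall. It suffices to add a particular vanishing tremble to optimistic gradient descent. With bandit feedback, we also determine the optimal exponent of convergence.

**Why ranked trembles?** The payoff field gives the players no reason to prefer one equilibrium to another. A vanishing regularizer, or anchor, supplies such a reason. However, the anchor that selects proper strategies depends on the cost of the *opponent's* mistakes, which a player does not observe. The opponent does observe these costs. If it trembles according to their ranking, the tremble adds an approximate subgradient of the required anchor to the first player's feedback.

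### CONTRIBUTIONS

- **Algorithms.** VRT-OG is a single-loop no-regret method. Its probing variant VRT-P also works with bandit feedback. Computing a tremble takes a few passes over the player's tree and one sort.
- **Exact selection.** Both methods converge in the last iterate to a normal-form proper equilibrium. The exponents of the rates do not depend on the game, and the bandit exponent is optimal.
- **Technique.** We show that the opponent's trembles implement a convex anchor that grows linearly away from the proper set.

## 2 RELATED WORK

*Proper equilibria.* In matrix games, proper strategies are the lexicographic minimax strategies of Dresher (1961); see van Damme (1991) and Potters & Tijs (1992). Miltersen & Sørensen (2008) compute them in zero-sum game trees through a sequence of linear programs. Zhang et al. (2026) give efficient perturbed best responses for general game trees. Both works avoid enumerating pure strategies, and Lemma 5.1 is a compact description of the same kind. Geometric weights on ranked alternatives go back to Kohlberg (1972) for the nucleolus and to Kohlberg & Mertens (1986) for properness. Our contribution is the dynamics and their rates.

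*Last-iterate learning.* Optimistic methods converge to Nash equilibria in matrix games and game trees (Wei et al., 2021; Lee et al., 2021). We use the optimistic update and adaptive step size of Rakhlin & Sridharan (2013). Under bandit feedback, Fiegel et al. (2026) and Maiti et al. (2026) obtain $\tilde O(t^{-1/4})$ rates for the Nash gap. Those bounds, and the lower bounds of Fiegel et al., are worst-case over games. They are not comparable with our rates for a fixed game.

*Learning refinements.* Farina et al. (2017) minimize regret in games with fixed trembles. The closest work is Bernasconi et al. (2024), who obtain last-iterate convergence to extensive-form perfect equilibria by sending regularization and trembles to zero. Perfection does not imply properness, as (1) shows. Methods that select an equilibrium by a secondary objective (Benenati et al., 2023) assume access to that objective's gradient.

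*Tools behind the probing variant.* Exploitability descent uses an opponent's best response as a subgradient oracle (Lockhart et al., 2019). Cai et al. (2025) use linearity of payoffs to recover the feedback from one component of a mixture. Setting a step size from the distance travelled follows Ivgi et al. (2023).

## 3 PRELIMINARIES: SEQUENCE FORM AND PROPER EQUILIBRIA

We use the sequence form (von Stengel, 1996). Player $i$ has a set $\Sigma_i$ of sequences of own actions, including the empty sequence $\varnothing$. Let $N=\max_i|\Sigma_i|$. Each information set $I$ is preceded by a unique own sequence $\sigma_I$. A *plan* is a vector $x\in[0,1]^{\Sigma_i}$ with

$$x(\varnothing)=1,\qquad \sum_{a\text{ at }I}x(\sigma_Ia)=x(\sigma_I)\quad\text{for all }I .$$

The plan sets $X$ and $Y$ are the convex hulls of the sets $\Pi_1$ and $\Pi_2$ of *pure* (0/1) plans. We write $\sigma\in\pi$ when $\pi(\sigma)=1$. Norms are Euclidean, so $X$ and $Y$ have diameter at most $\sqrt N$.

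Terminal losses lie in $[-1,1]$. At $z=(x,y)$, the two players' loss vectors are

$$F(z)=(Ay,\,-A^\top x).$$

Their entries also lie in $[-1,1]$. Indeed, $(Ay)_\sigma$ is the expected loss on the event that player 1 ends the game with sequence $\sigma$, under any pure plan containing $\sigma$.

**Definition 3.1** (Proper equilibrium). *A fully mixed profile on $\Pi_1\times\Pi_2$ is $\epsilon$-proper if, whenever one pure plan does strictly worse than another against the opponent's mixture, its probability is at most $\epsilon$ times that of the other. A proper equilibrium is a limit of $\epsilon$-proper profiles as $\epsilon\to0$. We write $P\subseteq X\times Y$ for the set of pairs of plans induced by proper equilibria.*

Let $h^\downarrow$ denote the vector $h$ sorted in nonincreasing order. We use one classical result.

**Fact 3.2** (van Damme, 1991, Theorem 3.5.5; Potters & Tijs, 1992). *In a matrix game $\min_\xi\max_\zeta\xi^\top M\zeta$, a pair $(\xi,\zeta)$ is a proper equilibrium if and only if $\xi$ lexicographically minimizes $(M^\top\xi)^\downarrow$ and $\zeta$ lexicographically minimizes $(-M\zeta)^\downarrow$.*

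Hence $P=P_1\times P_2$, where $P_1$ is the set of lexicographic minimizers over $X$ of $f(x)^\downarrow$, with

$$f(x)=(x^\top A\pi)_{\pi\in\Pi_2}.$$

The set $P_2$ is symmetric. Every point of $P$ is a Nash equilibrium.

## 4 ALGORITHMS: VRT-OG AND VRT-P (UNCOUPLED, FIRST ORDER)

We describe player 1, with $n=|\Sigma_1|$. Player 2 follows the same rules on $Y$.

**Assumption 4.1** (Information). *Each player knows its own information sets and actions. Under* vector feedback *it observes its loss vector after each round. Under* bandit feedback *the game is played once per round according to the two plans, and a player observes only its own final sequence and its realized loss. For VRT-OG, both players know a common bound $L\ge\max\{1,\|A\|\}$.*

**Ranked trembles.** Given a loss vector $g$, define the *completion cost* of a sequence by

$$c_\sigma(g)=\min\{\langle g,\pi\rangle:\ \pi\in\Pi_1,\ \sigma\in\pi\},$$

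and let $\pi_\sigma$ attain the minimum. List the sequences as $\sigma_1,\dots,\sigma_n$ in order of nondecreasing cost, breaking ties arbitrarily. For $0<\delta\le1/2$, the *ranked tremble* is

$$w_\delta(g)=\sum_{k=1}^n\lambda_k\pi_{\sigma_k},\qquad \lambda_k=\frac{\delta^{k-1}}{1+\delta+\dots+\delta^{n-1}}. \tag{2}$$

It is a plan with all entries at least $\delta^N$. Appendix A computes it in $O(n\log n)$ operations.

**VRT-OG.** Start from any $v_1\in X$ and $g_0=0$. In round $t$, under vector feedback,

$$
\begin{aligned}
&x_t=\operatorname{Proj}_X(v_t-\eta_tg_{t-1}),\\
&\text{play }\ \tilde x_t=(1-\varepsilon_t)x_t+\varepsilon_t\,w_{\delta_t}(g_{t-1})\ \text{ and observe }\ g_t=A\tilde y_t,\\
&v_{t+1}=\operatorname{Proj}_X(v_t-\eta_tg_t).
\end{aligned}
$$

The step size is $\eta_t=\big(64L^2+n^{-1}\sum_{l<t}\|g_l-g_{l-1}\|^2\big)^{-1/2}$.

**Assumption 4.2** (Schedule). *Both players use the same $\varepsilon_t,\delta_t\in(0,1/2]$, with*

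$$\varepsilon_{t+1}\le\varepsilon_t\le2\varepsilon_{t+1},\qquad \delta_t\to0,\qquad \sum_t\varepsilon_t^2<\infty,\qquad \sum_t\varepsilon_t\delta_t^N=\infty .$$

The following *default schedule* satisfies this assumption for every game:

$$\varepsilon_t=\frac{\log(t+2)}{t+2},\qquad \delta_t=\frac1{2+\log\log(t+2)}.$$

**VRT-P.** This variant isolates the opponent's tremble by comparing two tremble sizes. Fix $a\in(0,1]$. Epoch $j=1,2,\dots$ uses

$$\varepsilon_j=2^{-j-1},\qquad \delta_j=\frac1{2+\log j},\qquad K_j=\lceil j^a\rceil,$$

and a private radius $r_j$, with $r_1=1$. To *measure* a plan $\tilde x$, the player does the following.

- Under vector feedback, it plays $\tilde x$ once and records its loss vector.
- Under bandit feedback, it plays $\tilde x$ for $B_j=K_j^3/\varepsilon_j^3$ rounds and averages the vectors $\ell\,e_\sigma/\tilde x(\sigma)$. Here $\sigma$ is its final sequence and $\ell$ is its loss.

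The player keeps a base plan $x$, initially arbitrary. Epoch $j$ repeats the following step $K_j$ times, with $\varepsilon=\varepsilon_j$ and $\delta=\delta_j$.

1. Measure $(1-\varepsilon)x+\varepsilon w_\delta(0)$ to obtain $q$, and set $w=w_\delta(q)$.
2. Measure $(1-\varepsilon)x+\varepsilon w$ to obtain $g'$.
3. Measure $(1-2\varepsilon)x+2\varepsilon w$ to obtain $g''$.
4. Set $h=g'+\frac{1-\varepsilon}{\varepsilon}(g''-g')$ and update $x\leftarrow\operatorname{Proj}_X(x-r_jK_j^{-2/3}h)$.

If $x^{(j)}$ is the base plan at the start of epoch $j$, the next radius is

$$r_{j+1}=\max\big\{K_{j+1}\varepsilon_{j+1},\ r_j/4,\ \|x^{(j+1)}-x^{(j)}\|\big\}. \tag{3}$$

**Remarks.** (i) The players share a clock and a schedule. They share no randomness and never observe each other's plans. (ii) Our convergence guarantees cover the pair $\tilde z_t=(\tilde x_t,\tilde y_t)$ actually played in each round, including trembles and measurements.

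## 5 MAIN RESULTS

We give two structural lemmas, one lemma for each algorithm, and then the main theorem. The appendices contain full proofs. Statements about player 1 also hold for player 2. Constants may depend on the game and on the algorithms' initial points and parameters.

For $\sigma\in\Sigma_2$, let

$$u_\sigma(x)=\max\{x^\top A\pi:\ \pi\in\Pi_2,\ \sigma\in\pi\}.$$

This is the most that player 2 can earn against $x$ while committing to $\sigma$.

**Lemma 5.1** (Properness from completions). *The set $P_1$ is nonempty, closed and convex. It equals the set of lexicographic minimizers of $u(x)^\downarrow$ over $X$.*

The proof is in Appendix A.

**Lemma 5.2** (Trembles give a sharp anchor). *There are $\delta_0,\kappa\in(0,1/2]$ with the following property. Let $\delta\le\delta_0$, let $g\in\mathbb R^{\Sigma_2}$, and let $w=w_\delta(g)$ be player 2's ranked tremble. Then for all $x\in X$ and $x^\star\in P_1$,*

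$$\langle Aw,\,x-x^\star\rangle\ \ge\ \kappa\delta^N\operatorname{dist}(x,P_1)-\sqrt N\,\|g+A^\top x\| . \tag{4}$$

The proof is in Appendix B. The last term of (4) measures the error in the loss vector that player 2 used for its ranking.

For the next lemma, stack the two players' variables into $z_t=(x_t,y_t)$ and $v_t=(v_t^1,v_t^2)$. Put

$$m_t=\|z_t-v_t\|^2+\|z_t-v_{t+1}\|^2,\qquad H_t(z^\star)=\frac{\|v^1_t-x^\star\|^2}{2\eta^1_t}+\frac{\|v^2_t-y^\star\|^2}{2\eta^2_t}+Lm_{t-1}.$$

**Lemma 5.3** (One-round decrement). *Suppose both players run VRT-OG under Assumptions 4.1–4.2. There is a constant $C$ such that, for all large $t$ and all $z^\star\in P$,*

$$H_{t+1}(z^\star)\le H_t(z^\star)-\frac L4m_{t-1}-\kappa\varepsilon_t\delta_t^N\operatorname{dist}(v_t,P)+C\varepsilon_t^2 . \tag{5}$$

The proof is in Appendix C.

**Lemma 5.4** (Contraction across epochs). *Suppose both players run VRT-P. Assume that, in all sufficiently late epochs $j$, every measurement is within $\varepsilon_j/K_j$ of the true loss vector. Then there is $z^\star\in P$ such that every pair played in epoch $j$ is within $O(K_j\varepsilon_j)$ of $z^\star$.*

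The proof is in Appendix D.

**Theorem 5.5** (Learning proper equilibria). *Parts 1–3 hold in every finite two-player zero-sum game with perfect recall, under Assumption 4.1.*

1. No-regret selection. *Under Assumption 4.2, self-play of VRT-OG converges to a point of $P$. With the default schedule,*
$$\operatorname{dist}(\tilde z_t,P)=O\!\left(\frac{\log t\,(\log\log t)^N}{t}\right).$$
*With this schedule, each player's regret is $O(\log^2T)$ in self-play and $O(\sqrt T)$ against any opponent.*

2. Faster selection by probing. *Under vector feedback, self-play of VRT-P converges to some $z^\star\in P$, with*
$$\|\tilde z_t-z^\star\|\le\exp\big(-\Omega(t^{1/(1+a)})\big).$$

3. Bandit feedback. *Almost surely, self-play of VRT-P converges to some $z^\star\in P$, with*
$$\|\tilde z_t-z^\star\|=O\big(t^{-1/3}(\log t)^{7a/3}\big).$$

4. Optimality of the exponent. *In game (1), let entry $(2,3)$ be realized by a subsequent chance move, with loss $-1$ with probability $\theta$ and $-1/2$ otherwise. Consider any learning rule that is not told $\theta$. It may control both players and observe all past actions and losses. For Lebesgue-almost every $\theta\in[1/4,3/4]$, almost surely,*
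$$\limsup_{t\to\infty}\,t^{1/3}\operatorname{dist}(\tilde z_t,P)>0 .$$

**Proof idea.** By (5), the anchor pulls the iterates toward $P$ with strength $\varepsilon_t\delta_t^N$, against errors of order $\varepsilon_t^2$. These balance at distance $\varepsilon_t/\delta_t^N$. Under bandit feedback, detecting a tremble of size $\varepsilon$ through an estimator of variance about $1/\varepsilon$ takes about $\varepsilon^{-3}$ rounds. Conversely, players who stay within $\varepsilon$ of $P$ make only about $\varepsilon t$ mistakes, and so learn $\theta$ only to accuracy $(\varepsilon t)^{-1/2}$. Appendix E gives the complete argument.

## 6 DISCUSSION

**Dependence on the game.** The time before our rates take effect depends on $N$, $\kappa$ and $\delta_0$, and it can be very large. We do not claim a number of rounds polynomial in the size of the game.

Under bandit feedback, no rate can be uniform, even over $2\times2$ games. Let the first column have loss $0$. Let the second have loss $-1/2$ in row 1 and $-\mathrm{Bernoulli}(\theta)$ in row 2. The proper strategy is row 1 if $\theta<1/2$ and row 2 if $\theta>1/2$. For fixed $t$, the laws of the history under $\theta=1/2\pm b$ merge as $b\to0$. In one of these two games, the expected error in round $t$ is therefore at least $1/2-o(1)$.

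**What converges.** A plan specifies behavior at every information set that the player's own earlier actions do not exclude. This includes those reached only after an opponent's mistake. We make no claim about behavior at the remaining information sets.

**The two algorithms.** VRT-OG needs no separate measurement rounds and has no regret against arbitrary opponents. VRT-P is faster and tolerates sampling noise, but it relies on both players following the protocol. We claim no regret bound for it.

## 7 A WORKED EXAMPLE

We compare three selection rules analytically on game (1).

**Regularization.** In a logit equilibrium at temperature $\tau$, each mistake has probability at most $e^{-1/(2\tau)}$. The two rows then differ in loss by $o(\tau)$, so $p\to1/2$. Under a small squared-norm penalty, the column player makes no mistakes, and $p=1/2$ exactly.

**Uniform trembles.** If each action must have probability at least $\varepsilon$, the column player uses $(1-2\varepsilon,\varepsilon,\varepsilon)$. The row player maximizes $p+\theta(1-p)$, so $p\to1$.

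**Ranked trembles.** The empty sequence and the first column take the top two ranks. Up to an additive constant and a positive factor, the row player's loss against the exactly ranked tremble is

$$-\min\{p,\theta(1-p)\}-\delta\max\{p,\theta(1-p)\}.$$

Its slope is $-(1-\delta\theta)$ to the left of $\theta/(1+\theta)$ and $\theta-\delta$ to the right. The proper strategy is its unique minimizer exactly when $\delta<\theta$. No fixed $\delta$ makes the anchor exact for all games, which is why we send $\delta$ to zero.

## A COMPLETIONS AND LEXICOGRAPHIC MINIMA (PROOF OF LEMMA 5.1)

### A TREE IDENTITY

Fix a player and a loss vector $g$. Define, from the leaves upward,

$$V(\sigma)=g(\sigma)+\sum_{I:\,\sigma_I=\sigma}V_I,\qquad V_I=\min_{a\text{ at }I}V(\sigma_Ia).$$

Fix one minimizing action at each $I$ and call it greedy. A pure plan $\pi$ chooses exactly one action at each $I$ with $\sigma_I\in\pi$. Summing the definition of $V$ over $\sigma\in\pi$ therefore gives

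$$\langle g,\pi\rangle=V(\varnothing)+\sum_{\sigma_Ia\in\pi}\big(V(\sigma_Ia)-V_I\big).$$

Every term in the last sum is nonnegative. A plan containing $\sigma$ contains all prefixes of $\sigma$, and greedy play elsewhere makes all other terms zero. This plan can serve as $\pi_\sigma$, and

$$c_\varnothing=V(\varnothing),\qquad c_{\sigma_Ia}=c_{\sigma_I}+V(\sigma_Ia)-V_I.$$

With this choice, the tremble (2) is easy to compute. For a non-greedy action $a$, the entry $w(\sigma_Ia)$ is the total weight of the sequences having $\sigma_Ia$ as a prefix. The greedy action receives the remainder of $w(\sigma_I)$. Apart from sorting, all of this takes linear time.

Now apply the identity to player 2 with $g=-A^\top x$, so that $c_\sigma=-u_\sigma(x)$:

$$f_\pi(x)=u_\varnothing(x)+\sum_{\sigma_Ia\in\pi}\big(u_{\sigma_Ia}(x)-u_{\sigma_I}(x)\big). \tag{6}$$

Thus $f_\pi(x)$ is determined by the values $u_\sigma(x)$ with $\sigma\in\pi$. Since $u_\sigma=\max_{\pi\ni\sigma}f_\pi$, we have $f(x)=f(x')$ if and only if $u(x)=u(x')$.

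### A COMPARISON CRITERION

For distinct vectors $b,b'$, write $M(b\,|\,b')=\max\{b_i:\ b_i\ne b'_i\}$.

If $M(b\,|\,b')<M(b'\,|\,b)$, then $b^\downarrow$ is lexicographically smaller than $b'^\downarrow$. Indeed, the two vectors have the same entries above $M(b'\,|\,b)$, and $b'$ has more entries equal to that value.

Let $h$ be a continuous vector-valued map on $X$ with convex coordinates. A lexicographic minimizer of $h^\downarrow$ exists by successive minimization over compact sets. We claim that $x^\star$ is one if and only if

$$M\big(h(x^\star)\,|\,h(x)\big)<M\big(h(x)\,|\,h(x^\star)\big)\quad\text{whenever }h(x)\ne h(x^\star). \tag{7}$$

Sufficiency follows from the preceding observation.

For necessity, suppose (7) fails at $x$, and let $b=\frac12(h(x)+h(x^\star))$. In each coordinate where $h(x)$ and $h(x^\star)$ differ, $b$ averages two distinct numbers that are at most $M(h(x^\star)\,|\,h(x))$. Hence $M(b\,|\,h(x^\star))<M(h(x^\star)\,|\,b)$, and $b^\downarrow$ is lexicographically smaller than $h(x^\star)^\downarrow$. Convexity gives $h(\frac12(x+x^\star))\le b$ coordinatewise, so $x^\star$ is not a minimizer.

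By (7), all lexicographic minimizers have the same vector $h(x^\star)$. They form the closed convex set $\{x:\ h(x)\le h(x^\star)\}$.

### EQUIVALENCE OF THE TWO PROBLEMS

Both $f$ and $u$ have convex coordinates. Let $x^\star$ lexicographically minimize $u^\downarrow$, and take $x$ with $f(x)\ne f(x^\star)$. Then $u(x)\ne u(x^\star)$, and (7) gives

$$U^\star:=M\big(u(x^\star)\,|\,u(x)\big)<U:=M\big(u(x)\,|\,u(x^\star)\big).$$

Choose $\sigma$ attaining $U$, and choose $\pi\ni\sigma$ with $f_\pi(x)=u_\sigma(x)=U$. Then $f_\pi(x^\star)\le u_\sigma(x^\star)\le U^\star<U$. Consequently $M(f(x)\,|\,f(x^\star))\ge U$.

Next, take any $\pi$ with $f_\pi(x)\ne f_\pi(x^\star)$. By (6), it contains a sequence $\sigma$ with $u_\sigma(x)\ne u_\sigma(x^\star)$. Thus $f_\pi(x^\star)\le u_\sigma(x^\star)\le U^\star$. Consequently $M(f(x^\star)\,|\,f(x))\le U^\star$.

So $x^\star$ satisfies (7) for $f$, and $x^\star\in P_1$. Every other point of $P_1$ has the same vector $f$, hence the same vector $u$. The two sets of minimizers coincide. $\square$

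## B SHARPNESS OF THE ANCHOR (PROOF OF LEMMA 5.2)

Let $\lambda_k$ be player 2's weights in (2). Let $W_\delta$ be the finite set of plans $\sum_k\lambda_k\pi_k$, where $(\sigma_k)$ is any ordering of $\Sigma_2$ and $\pi_k\ni\sigma_k$. The weights decrease, so the rearrangement inequality shows that $w_\delta(g)$ minimizes $\langle g,\cdot\rangle$ over $W_\delta$. For the same reason, the anchor

$$R_\delta(x):=\max_{w\in W_\delta}x^\top Aw\qquad\text{satisfies}\qquad R_\delta(x)=\sum_k\lambda_k\,u(x)^\downarrow_k .$$

By Lemma 5.1, $u^\downarrow$ takes a constant value $u^\star$ on $P_1$. Let $R_\delta^\star$ be the corresponding value of $R_\delta$.

**Linear growth.** The hyperplanes $\{f_\pi=f_{\pi'}\}$ cut $X$ into finitely many closed polytopes, on each of which $u^\downarrow$ is affine. This subdivision does not depend on $\delta$.

Let $v\notin P_1$ be a vertex of one of these polytopes. By Lemma 5.1, the first nonzero entry of $u(v)^\downarrow-u^\star$ is positive. Let $\beta\in(0,2]$ be the smallest such entry over all these vertices, with $\beta=1$ if there are none. Set

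$$\delta_0=\beta/8,\qquad \kappa=\beta/(4\sqrt N).$$

Suppose the first nonzero entry for $v$ has index $k$. We have $|u_\sigma|\le1$, and the denominator in (2) is at most 2. For $\delta\le\delta_0$, this gives

$$R_\delta(v)-R_\delta^\star\ \ge\ \frac{\delta^{k-1}}2\Big(\beta-\frac{2\delta}{1-\delta}\Big)\ \ge\ \frac\beta4\delta^N\ \ge\ \kappa\delta^N\operatorname{dist}(v,P_1).$$

At vertices in $P_1$, the first and last expressions both vanish. On each polytope, $R_\delta$ is affine and $\operatorname{dist}(\cdot,P_1)$ is convex. The inequality therefore extends from the vertices to all of $X$:

$$R_\delta(x)-R_\delta^\star\ge\kappa\delta^N\operatorname{dist}(x,P_1). \tag{8}$$

**Inexact ranking.** Let $w=w_\delta(g)$, and let $w'\in W_\delta$ attain $R_\delta(x)$. Since $\langle g,w-w'\rangle\le0$,

$$x^\top Aw-R_\delta(x)=\langle A^\top x,w-w'\rangle\ge\langle g+A^\top x,w-w'\rangle\ge-\sqrt N\,\|g+A^\top x\|.$$

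Also $x^{\star\top}Aw\le R_\delta^\star$. Subtracting and using (8) proves (4). $\square$

## C THE OPTIMISTIC DECREMENT (PROOF OF LEMMA 5.3)

**One player.** Fix any $x^\star\in X$. Write

$$\Delta_t=g_t-g_{t-1},\qquad E^1_t=\frac{\|v_t-x^\star\|^2}{2\eta_t},\qquad m_t^1=\|x_t-v_t\|^2+\|x_t-v_{t+1}\|^2 .$$

The optimality conditions of the two projections give

$$
\begin{aligned}
2\eta_t\langle g_{t-1},x_t-v_{t+1}\rangle&\le\|v_t-v_{t+1}\|^2-m_t^1,\\
2\eta_t\langle g_t,v_{t+1}-x^\star\rangle&\le\|v_t-x^\star\|^2-\|v_{t+1}-x^\star\|^2-\|v_t-v_{t+1}\|^2 .
\end{aligned}
$$

Young's inequality gives $\langle\Delta_t,x_t-v_{t+1}\rangle\le\eta_t\|\Delta_t\|^2+m_t^1/(4\eta_t)$. The step-size rule gives

$$\frac{\eta_{t+1}\|\Delta_t\|^2}{2n}\le\frac1{\eta_{t+1}}-\frac1{\eta_t}\le\frac{\eta_t\|\Delta_t\|^2}{2n}. \tag{9}$$

Combine these bounds with $\|v_{t+1}-x^\star\|^2\le n$. Against any opponent, we obtain

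$$\langle g_t,x_t-x^\star\rangle\le E^1_t-E^1_{t+1}+\frac54\eta_t\|\Delta_t\|^2-\frac{m_t^1}{4\eta_t}. \tag{10}$$

**Self-play.** Now stack both players, so that $g_t=F(\tilde z_t)$, and let $E_t=E_t^1+E_t^2$. We have

$$\|\tilde z_t-z_t\|\le\sqrt{2N}\,\varepsilon_t,\qquad \|z_t-z_{t-1}\|^2\le2(m_t+m_{t-1}).$$

Since $F$ is $L$-Lipschitz and $\varepsilon_{t-1}\le2\varepsilon_t$, for $t\ge2$ we get

$$\max\big\{\|\Delta_t\|^2,\ \|g_{t-1}-F(z_t)\|^2\big\}\le4L^2(m_t+m_{t-1})+O(\varepsilon_t^2). \tag{11}$$

Sum (10) over the players and use $\eta_t^i\le1/(8L)$:

$$\langle F(\tilde z_t),z_t-z^\star\rangle\le E_t-E_{t+1}+\frac{5L}8(m_t+m_{t-1})-2Lm_t+O(\varepsilon_t^2). \tag{12}$$

Let $w_t$ be the pair of trembles. By linearity, $F(\tilde z_t)=(1-\varepsilon_t)F(z_t)+\varepsilon_tF(w_t)$. Since $z^\star\in P$ is a Nash equilibrium,

$$\langle F(z_t),z_t-z^\star\rangle=x_t^\top Ay^\star-x^{\star\top}Ay_t\ge0 .$$

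Put $s_t=\kappa\delta_t^N\le1$. Once $\delta_t\le\delta_0$, Lemma 5.2 applies to both players and yields

$$
\begin{aligned}
\langle F(\tilde z_t),z_t-z^\star\rangle
&\ge\varepsilon_ts_t\operatorname{dist}(z_t,P)-\sqrt{2N}\,\varepsilon_t\|g_{t-1}-F(z_t)\|\\
&\ge\varepsilon_ts_t\operatorname{dist}(v_t,P)-\frac L8(m_t+m_{t-1})-O(\varepsilon_t^2).
\end{aligned}
$$

The second line uses $\|z_t-v_t\|\le\sqrt{m_t}$, (11) and Young's inequality. Together with (12), this gives

$$E_{t+1}+\frac{5L}4m_t\le E_t+\frac{3L}4m_{t-1}-\varepsilon_ts_t\operatorname{dist}(v_t,P)+O(\varepsilon_t^2),$$

which implies (5). None of the constants depends on $z^\star$. $\square$

## D CONTRACTION OF THE PROBING VARIANT (PROOF OF LEMMA 5.4)

We analyze player 1 in a late epoch $j$, omitting the index where possible. Write

$$d(x)=\operatorname{dist}(x,P_1),\qquad D_j=d(x^{(j)}),\qquad s=\kappa\delta^N,\qquad \gamma=rK^{-2/3}.$$

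Since $r\ge K\varepsilon$, we have $\varepsilon\le\gamma$.

**One step.** Let $y$ and $w$ be player 2's base plan and tremble. With exact measurements, player 1 would obtain

$$g'=Ay+\varepsilon A(w-y),\qquad g''=Ay+2\varepsilon A(w-y),\qquad h=Aw.$$

The assumed accuracy therefore gives $\|h-Aw\|\le3/K$.

Player 2's vector $q$ satisfies $\|q+A^\top x\|\le\varepsilon/K+2\sqrt N\varepsilon\le3\sqrt N\varepsilon$. By Lemma 5.2,

$$\langle Aw,x-x^\star\rangle\ge s\,d(x)-3N\varepsilon\qquad\text{for all }x^\star\in P_1.$$

Projection is nonexpansive, so the updated plan $x^+$ satisfies

$$\|x^+-x^\star\|^2\le\|x-x^\star\|^2-2\gamma s\,d(x)+\frac{6\gamma}K\|x-x^\star\|+C_0\gamma^2, \tag{13}$$

where $C_0=6N+(\sqrt N+3)^2$.

The quantity $1/s$ grows polylogarithmically in $j$, whereas $K\ge j^a$. For all large $j$, therefore,

$$\frac6K\le s,\qquad K^{1/3}s\ge4,\qquad \Big(\frac{2C_0}s+\sqrt{C_0}\Big)\gamma\le\frac r{100},\qquad \big(6+\sqrt{C_0K}\big)\gamma\le\frac r4 .$$

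**Progress in an epoch.** Take $x^\star$ nearest to $x$ in (13). This gives

$$d(x^+)^2\le d(x)^2-\gamma s\,d(x)+C_0\gamma^2.$$

If $d(x)\ge2C_0\gamma/s$, then $d(x^+)\le d(x)-\gamma s/4$. Otherwise, $d(x^+)\le d(x)+\sqrt{C_0}\,\gamma\le r/100$. Iterating $K$ times and using $K\gamma s/4\ge r$, we get

$$D_{j+1}\le\max\{D_j-r_j,\ r_j/100\}. \tag{14}$$

**Movement in an epoch.** Now fix $x^\star$ nearest to $x^{(j)}$. Let $\bar d$ be the largest distance from $x^\star$ to a base plan of the epoch, including $x^{(j+1)}$. Summing (13) gives

$$\bar d^{\,2}\le D_j^2+6\gamma\bar d+C_0K\gamma^2.$$

Thus $\bar d\le D_j+(6+\sqrt{C_0K})\gamma\le D_j+r_j/4$. Every such base plan $x$ therefore satisfies

$$\|x-x^{(j)}\|\le2D_j+r_j/4 . \tag{15}$$

**The radius catches up.** By (14) and (3), in each late epoch one of the following holds:

- (a) $D_{j+1}\le r_j/100\le r_{j+1}/25$.
- (b) $D_{j+1}\le D_j-r_j$. In this case the base plan has moved at least $r_j$, so $r_{j+1}\ge r_j$.

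Alternative (b) cannot hold forever, because $D_j$ would become negative. So $D_j\le r_j/25$ for some late $j$. This inequality excludes (b), and it then persists by (a).

From that epoch on, the right side of (15) is at most $r_j/3$. Hence

$$r_{j+1}\le\max\{K_{j+1}\varepsilon_{j+1},\ r_j/3\}.$$

Since $K_{j+1}\varepsilon_{j+1}\ge K_j\varepsilon_j/2$, eventually $r_j=K_j\varepsilon_j$.

We have $\sum_{l\ge j}K_l\varepsilon_l=O(K_j\varepsilon_j)$ and $D_j\to0$. By (15), the base plans converge to a point of $P_1$ at rate $O(K_j\varepsilon_j)$. A played plan differs from its base plan by at most $2\sqrt N\varepsilon_j$. The same argument applies to player 2. $\square$

## E PROOF OF THEOREM 5.5

### PART 1: VRT-OG

**Convergence.** Write $s_t=\kappa\delta_t^N$ and $d_t=\operatorname{dist}(v_t,P)$. Since $\sum_t\varepsilon_t^2<\infty$, inequality (5) shows that $H_t(z^\star)$ converges for every $z^\star\in P$, and that

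$$\sum_tm_t<\infty,\qquad \sum_t\varepsilon_ts_td_t<\infty .$$

By (11), $\sum_t\|\Delta_t\|^2<\infty$. Both step sizes are therefore bounded away from zero.

Since $\sum_t\varepsilon_ts_t=\infty$, we have $\liminf_t d_t=0$. A subsequence of $v_t$ thus converges to some $z^\star\in P$. For this point, the limit of $H_t(z^\star)$ must be zero. Hence $v_t$, $z_t$ and $\tilde z_t$ all converge to $z^\star$.

**Rate.** Let $\rho_t=(\min_{z^\star\in P}H_t(z^\star))^{1/2}$. The step sizes are bounded above and away from zero, so $\rho_t$ is within constant factors of $d_t+\sqrt{m_{t-1}}$. Also,

$$\frac L4m_{t-1}\ge\varepsilon_ts_t\sqrt{m_{t-1}}-\frac{\varepsilon_t^2}L.$$

Thus (5) gives constants $c,C_1>0$ such that, for large $t$,

$$\rho_{t+1}^2\le\rho_t^2-c\,\varepsilon_ts_t\rho_t+C_1\varepsilon_t^2 .$$

Put $b_t=\varepsilon_t/s_t\ge\varepsilon_t$. For the default schedule, $|b_{t+1}-b_t|=O(b_t/t)$. This is $o(\varepsilon_ts_t)$ because $ts_t^2\to\infty$. Let $Q=2(2C_1/c+\sqrt{C_1})$. For large $t$ there are two cases.

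- If $\rho_t\ge(2C_1/c)b_t$, then $\rho_{t+1}\le\rho_t-c\,\varepsilon_ts_t/4$.
- Otherwise, $\rho_{t+1}\le\rho_t+\sqrt{C_1}\,\varepsilon_t\le Qb_{t+1}$.

In both cases, $e_t=(\rho_t-Qb_t)_+$ satisfies

$$e_{t+1}\le(e_t-c\,\varepsilon_ts_t/8)_+.$$

Since $\sum_t\varepsilon_ts_t=\infty$, eventually $e_t=0$. Consequently,

$$\operatorname{dist}(\tilde z_t,P)\le d_t+\sqrt{m_t}+\sqrt{2N}\,\varepsilon_t=O(\varepsilon_t/\delta_t^N),$$

which is the stated rate.

**Regret.** Trembling adds at most $2\varepsilon_t$ to the loss in round $t$. Summing (10) gives

$$\max_{x^\star\in X}\sum_{t\le T}\langle g_t,\tilde x_t-x^\star\rangle\le4Ln+\frac54\sum_{t\le T}\eta_t\|\Delta_t\|^2+2\sum_{t\le T}\varepsilon_t .$$

The last sum is $O(\log^2T)$. In self-play, the middle sum is bounded.

Against any opponent, $\|\Delta_t\|^2\le4n$, so $\eta_t\le2\eta_{t+1}$. By (9), the middle sum is then at most $4n/\eta_{T+1}\le4n\sqrt{64L^2+4T}$.

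### PART 2: VRT-P WITH VECTOR FEEDBACK

Measurements are exact, so Lemma 5.4 applies. A round $t$ in epoch $j$ satisfies $t\le3\sum_{l\le j}K_l\le6j^{1+a}$. The error $O(K_j2^{-j})$ is therefore $\exp(-\Omega(t^{1/(1+a)}))$.

### PART 3: VRT-P WITH BANDIT FEEDBACK

Condition on the history before a measurement in epoch $j$. Both plans stay fixed during its $B_j$ rounds, so the samples are independent and identically distributed. Every entry of $\tilde x$ is at least $\mu=\varepsilon_j\delta_j^N$.

A terminal node with sequences $(\sigma,\sigma')$ is reached with probability $\tilde x(\sigma)\tilde y(\sigma')$ times its chance probability. Hence each sample has mean $A\tilde y$.

Coordinate $\sigma$ of a sample has magnitude at most $1/\tilde x(\sigma)$, and it is nonzero with probability at most $\tilde x(\sigma)$. Its magnitude and variance are therefore both at most $1/\mu$.

Set $\tau=\varepsilon_j/(K_j\sqrt N)\le1$. By Bernstein's inequality, a given coordinate of the average errs by more than $\tau$ with probability at most

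$$2\exp\Big(-\frac{B_j\mu\tau^2}4\Big)=2\exp\Big(-\frac{K_j\delta_j^N}{4N}\Big).$$

The same bound holds for player 2. Epoch $j$ estimates at most $6NK_j$ coordinates in total, and $K_j\delta_j^N=j^{a-o(1)}$. The failure probabilities are thus summable over $j$. By the Borel–Cantelli lemma, the hypothesis of Lemma 5.4 holds almost surely.

A round $t$ in epoch $j\ge2$ satisfies

$$8^j\le t\le3\sum_{l\le j}K_l^4\varepsilon_l^{-3}\le4K_j^4\varepsilon_j^{-3}.$$

It follows that $K_j\varepsilon_j=O(K_j^{7/3}t^{-1/3})$ and $K_j=O((\log t)^a)$. This proves the stated rate.

### PART 4: THE LOWER BOUND

In game (1), $P$ is a single point. Its row plan has $p=\theta/(1+\theta)$, and its column plan is the first column.

Draw $\theta$ uniformly from $(0,1)$, and let $J=[1/4,3/4]$. Let $p_t$ be the probability assigned to row 1 in round $t$. Let $n_t$ count the earlier rounds in which entry $(2,3)$ was played. Define the event

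$$G=\big\{\theta\in J\ \text{ and }\ t^{1/3}\operatorname{dist}(\tilde z_t,P)\to0\big\}.$$

**Few informative rounds.** Given the past and the current plans, entry $(2,3)$ is played in round $l$ with probability at most $\operatorname{dist}(\tilde z_l,P)$. The difference between $n_t$ and the sum of these conditional probabilities is a martingale with bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, it is $o(t^{2/3})$ almost surely. Hence $n_t=o(t^{2/3})$ almost surely on $G$.

**The posterior stays diffuse.** Only these $n_t$ rounds carry information about $\theta$. Suppose $k$ of them gave loss $-1$. Given the history and the learner's internal randomness, $\theta$ has density

$$(n_t+1)\binom{n_t}{k}\theta^k(1-\theta)^{n_t-k}.$$

For $\theta\in J$, binomial point probabilities are at most $C_2/\sqrt{n_t+1}$, with $C_2$ absolute. The density on $J$ is therefore at most $C_2\sqrt{n_t+1}$.

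For $c>0$, define

$$G_{t,c}=\Big\{\theta\in J,\quad n_t+1\le t^{2/3},\quad \Big|p_t-\frac\theta{1+\theta}\Big|\le c\,t^{-1/3}\Big\}.$$

The derivative of $\theta/(1+\theta)$ is at least $1/4$. The last condition thus confines $\theta$ to an interval of length at most $8c\,t^{-1/3}$. Conditioning on the history and the learner's randomness gives $\Pr(G_{t,c})\le8C_2c$.

Almost surely on $G$, the event $G_{t,c}$ holds for all large $t$. Fatou's lemma gives $\Pr(G)\le8C_2c$. Since $c$ is arbitrary, $\Pr(G)=0$. Fubini's theorem now gives the claim for almost every $\theta\in J$. $\square$
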